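# Scalarization Is Unavoidable in Adversarial Multi-objective Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto regret was brought to adversarial multi-objective bandits in order to dispense with scalarization. We prove that no algorithm can dispense with it. Suppose that an algorithm for $K$ arms and $D$ objectives has Pareto regret $\rho$ against adaptive adversaries over $2T$ rounds. Then over $T$ rounds it has regret at most $\rho+\min\{K,D\}$ for a linear scalarization whose weight depends on the data. More generally, we characterize all no-regret algorithms for every continuous preference that satisfies a divisibility condition. The preference need not be complete, transitive or convex. In particular, a continuous utility is learnable if and only if it is a monotone function of a linear one. We also determine the price of pulling an arm on a non-convex part of the Pareto front $n\ge\sqrt T$ times. On a basic instance it is of order $n$ against adaptive adversaries and $\sqrt T+n^D/T^{D-1}$ against oblivious ones. Finally, we give an algorithm that is max-min fair in stochastic settings and has nearly optimal Pareto regret in adversarial ones.

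## 1 Introduction

In multi-objective multi-armed bandit (MO-MAB), a player repeatedly pulls one of $K$ arms and receives a reward vector with $D$ coordinates. Vectors are only partially ordered, so one has to say what it means to play well. One answer is to scalarize, most simply by a weighted sum. Another is to ask that no arm dominate the player in the Pareto order. The second answer promises more freedom. A weighted sum never selects an arm on a non-convex part of the Pareto front, and it may give up one objective entirely.

With this motivation, Xu and Klabjan (2023) defined a Pareto regret that applies to stochastic and adversarial rewards and involves no scalarization. Their algorithms nevertheless optimize one fixed coordinate, as do the minimax optimal algorithms of Guan and Xu (2026b). Xu and Klabjan end by asking about the role of $D$ and about fairness. Behind both questions lies a more basic one. Can an adversarially robust algorithm do anything other than scalarize? If Pareto regret does not allow it, does some other notion of regret?

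We answer both questions in the negative.

1. **Pareto regret is scalarized regret, algorithm by algorithm** (Theorem 5.1). Every bound on the Pareto regret of an algorithm bounds its regret for the most favorable linear weight. Against adaptive adversaries we only double the horizon and add $\min\{K,D\}$.
2. **The same holds for general preferences** (Theorem 5.2, our main result). A no-regret algorithm exists if and only if some linear functional increases along every strict improvement. The no-regret algorithms are then exactly those with no regret for the most favorable such functional. Two arms and oblivious adversaries suffice for this conclusion.
3. **The characterization is stable** (Theorem 5.4). If the best fixed weight guarantees regret $\delta$ per round, then no algorithm guarantees less than $\delta^2/10$, in any dimension, against adaptive adversaries with more than $D$ arms.

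As a consequence, sampling all Pareto optimal arms evenly is incompatible with sublinear adversarial Pareto regret. Theorem 5.6 gives a sharp trade-off, in which $D$ appears as an exponent. The one freedom left to the player is to learn the weight. Theorem 4.2 shows that this is enough for max-min fairness in stochastic settings, and Theorem 5.7 shows that its tolerance to attacks has the optimal order.

The lower bounds rest on a quota argument. The adversary gives each arm a constant reward and a quota of pulls. When a quota is used up, that arm becomes a copy of an arm whose quota is not. Whatever the player does, it collects a prescribed mixture of the rewards, while one arm keeps its own reward throughout. This converts regret against a mixture into regret against a single arm.

Section 2 reviews earlier work and Section 3 gives the definitions. Upper bounds are in Section 4 and lower bounds in Section 5. All proofs are in the Appendix.

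## 2 Literature Review

Drugan and Nowé (2013) introduced stochastic Pareto regret, Pareto UCB, and the aim of pulling Pareto optimal arms evenly. Guan and Xu (2026a) show that stochastic Pareto regret can follow the easiest coordinate, and Xu (2026) combines logarithmic regret with balanced sampling. Concave welfare under stochastic rewards is treated by Agrawal and Devanur (2014) and Busa-Fekete et al. (2017).

The closest works are Xu and Klabjan (2023) and Guan and Xu (2026b). They bound adversarial Pareto regret by the regret for one coordinate and for one weight, respectively. Their lower bounds concern minimax values and leave open what other algorithms might attain them. Theorem 5.1 is the converse of their reduction. Xu and Klabjan also extend the attack of Jun et al. (2018) to show that Pareto UCB can have linear regret. Corollary 5.5 gives linear regret for every algorithm that samples the front evenly. For convex decision sets, Jiang et al. (2023) link a Pareto gap to weights by the minimax theorem. That identity fails when the comparators are single arms.

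Linear regret against the best action in hindsight is known for several particular nonlinear goals. These include mean-variance and the Sharpe ratio (Even-Dar et al., 2006), reward per unit time (Mannor and Shimkin, 2008), constraints (Mannor et al., 2009), distance to a target (Mannor et al., 2014) and Nash welfare (Zhang et al., 2024). From this line of work we borrow the use of a last phase that decides in retrospect which direction mattered. Positive results restrict the rewards (Even-Dar et al., 2009) or weaken the benchmark (Mannor et al., 2014; Marinov et al., 2026). Zeng and Psomas (2020) find a conflict between fairness and efficiency in online fair division.

Our regrets define non-convex approachability problems in the sense of Blackwell (1956), for which Spinat (2002) gives an abstract criterion. Linear functionals that respect an incomplete preference go back to Aumann (1962). We know of no earlier explicit characterization of the learnable preferences, or of the algorithms that learn them.

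## 3 Preliminaries

### 3.1 Notation

There are $K\ge2$ arms. At time $t$ arm $i$ has reward $r^{i,t}\in X$, and the player pulls $a_t$ and observes $r^{a_t,t}$. The set $X\subseteq[0,1]^D$ is compact and convex with nonempty interior. Unless stated otherwise, $X=[0,1]^D$. Let
$$G_t^i=\sum_{s\le t}r^{i,s},\qquad A_t=\sum_{s\le t}r^{a_s,s},$$
and let $N_i(t)$ count the pulls of arm $i$. We write $\|\cdot\|$ for the supremum norm, $\mathbf 1$ for the all-ones vector, $\preceq$ for the coordinatewise order and $\mathcal P_n$ for the probability simplex in $\mathbb R^n$.

An oblivious adversary fixes the table $(r^{i,t})$ in advance. An adaptive adversary chooses the rewards of round $t$ after seeing the earlier rounds. In a stochastic instance the rounds are i.i.d. and arm $i$ has mean $\mu^i$. Our algorithms use bandit feedback. Theorems 5.1, 5.2 and 5.4 hold even if the player sees all past rewards.

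### 3.2 Pareto Optimality and Regret

#### 3.2.1 Optimality

An arm of a stochastic instance is Pareto optimal if no other mean dominates its mean. Its *scalarization gap* is
$$\Gamma_i=\min_{w\in\mathcal P_D}\max_j\langle w,\mu^j-\mu^i\rangle\ge0 .$$
The Pareto optimal arms with $\Gamma_i>0$ form the non-convex part of the front.

#### 3.2.2 Regret

**Pareto regret.** We use the regret of Xu and Klabjan (2023) in the form of Guan and Xu (2026b), which is defined for every table:
$$R'_T=\Big[\max_i\min_d\,(G^i_T-A_T)_d\Big]_+ .$$
For a given algorithm, $\rho^{\rm ob}(T)$ and $\rho^{\rm ad}(T)$ are the suprema of $\mathbb E R'_T$ over oblivious and over adaptive adversaries.

**Scalarized regret.** Let $R^w_T=\max_i\langle w,G^i_T-A_T\rangle$. By the minimax theorem, the regret for the most favorable weight is
$$S_T:=\min_{w\in\mathcal P_D}R_T^w=\max_{q\in\mathcal P_K}\min_d\Big(\sum_iq_iG^i_T-A_T\Big)_d. \tag{1}$$
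The pseudo regrets $\bar R'_T$ and $\bar S_T$ replace $G_T^i$ and $A_T$ by their expectations.

Always $R'_T\le[S_T]_+$, and the two can be far apart. If three arms pay $(1,0)$, $(0,1)$ and $(1/4,1/4)$, then always pulling the third gives $R'_T=0$ and $S_T=T/4$.

**Regret for a general preference.** A *comparison function* is a continuous $\psi:X\times X\to\mathbb R$ that is positive somewhere, satisfies $\psi(x,x)\le0$, and has the following property.

*Divisibility.* If $\psi(y,x)>0$, $n\ge1$ and $x_k=x+\frac kn(y-x)$, then $\psi(x_{k+1},x_k)\ge\psi(y,x)/n$ for some $0\le k<n$.

We read $\psi(y,x)>0$ as "$y$ is strictly better than $x$" and define
$$R^\psi_T=T\max_i\big[\psi(G^i_T/T,\;A_T/T)\big]_+ .$$
Divisibility holds in each of the following cases.

- The function $\psi$ is positively homogeneous in $y-x$. The smallest coordinate gives Pareto regret, and the median coordinate gives majority rule among objectives.
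- We have $\psi=u(y)-u(x)$ for any continuous utility $u$. Here the $n$ terms sum to $\psi(y,x)$.
- We have $\psi=\min_l(f_l(y)-f_l(x))$ for finitely many continuous concave criteria $f_l$. Here $k=0$ works.

For $w\in\mathbb R^D$ with $\|w\|_1=1$, put
$$\delta(w)=\max\{[\psi(y,x)]_+:\langle w,y-x\rangle\le0\},\qquad \delta_\psi=\min_w\delta(w),\qquad W_\psi=\{w:\delta(w)=0\}.$$
Thus $W_\psi$ consists of the weights that strictly increase along every strict improvement. When it is nonempty, let $S^\psi_T=\min_{w\in W_\psi}R^w_T$. For Pareto regret, $W_\psi=\mathcal P_D$ and $S_T^\psi=S_T$. We call $\psi$ *1-Lipschitz* if $|\psi(y,x)-\psi(y',x')|\le\|y-y'\|+\|x-x'\|$.

## 4 Upper Bounds on Pareto Regret

### 4.1 A Weight Fixed in Advance

We use the following guarantee for EXP3.P (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2). Let it be tuned for $n$ rounds, with gains in an interval of length one chosen by an adaptive adversary. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$ its regret is at most
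$$5.15\sqrt{nK\ln K}+\sqrt{nK/\ln K}\,\ln(1/\alpha). \tag{2}$$
The tuning does not depend on $\alpha$. The reduction of Xu and Klabjan then extends directly.

**Theorem 4.1.** *Let $\psi$ be a 1-Lipschitz comparison function and let $\delta(w)=\delta_\psi$. Against any adversary, EXP3.P applied to $\langle w,r^{i,t}\rangle$ has*
$$\mathbb E R^\psi_T\le\delta_\psi T+14\sqrt{KT\ln K}.$$

### 4.2 A Learned Weight, Without Knowledge of the Setting

A fixed weight can starve an objective. To prevent this, we consider welfare functions
$$u(x)=\min_{w\in V}\langle w,x-z\rangle,$$
where $V\subseteq\mathcal P_D$ is nonempty, closed and convex, and $z\in[0,1]^D$. They include max-min welfare, the worst shortfall from a reference point $z$, and the generalized Gini index.

Algorithm 1 lets a weight learner play against EXP3.P, as in Immorlica et al. (2019). It switches once if a test fails, as in Bubeck and Slivkins (2012). The test asks whether the average weight still certifies small scalarized regret.

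> **Algorithm 1: Multi-objective with a Certified Weight (MO-CW)**
>
> Input: $V,z,T$, a confidence level $\alpha\in(0,1)$ and a tolerance $C\ge0$.
>
> Set $\Lambda=\ln(K(D+1)/\alpha)$, $H=\sqrt{KT\Lambda}$, $\beta=\Lambda/H$ and $Z_0(i)=0$. If $T<64K\Lambda$, play arbitrarily. Otherwise, for $t=1,\dots,T$:
>
> 1. Let $w_t$ minimize $\sqrt{\Lambda/T}\,\langle w,A_{t-1}-(t-1)z\rangle+\sum_dw_d\ln w_d$ over $V$. Put $\bar w_t=\frac1t\sum_{s\le t}w_s$ and $\bar w_0=w_1$.
> 2. Draw $a_t$ from $p_t(i)=(1-2\beta K)\,e^{\beta Z_{t-1}(i)}/\sum_je^{\beta Z_{t-1}(j)}+2\beta$.
> 3. Put $\hat r^{i,t}=r^{a_t,t}1_{a_t=i}/p_t(i)$, $B_t(i)=\sum_{s\le t}1/p_s(i)$, and
> $$Z_t(i)=\sum_{s\le t}\langle w_s,\hat r^{i,s}\rangle+3\beta B_t(i),\qquad \hat G^i_t=\sum_{s\le t}\hat r^{i,s}+(\beta B_t(i)+H)\mathbf 1 .$$
> 4. If $\max_i\langle\bar w_t,\hat G^i_t-A_t\rangle>21H+2C$, restart steps 1–3 for the remaining rounds with $V=\{\bar w_{t-1}\}$, the same $\beta$, and no further test.

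**Theorem 4.2.** *Each of the following holds for Algorithm 1 with probability at least $1-\alpha$, simultaneously for all $t\le T$.*

*(a) Against any adaptive adversary, $R'_t\le[S_t]_+\le39H+2C$.*

*(b) Suppose that the conditional means $\mu^{i,t}$ of the rewards, given the earlier rounds, satisfy $\sum_{t\le T}\max_i\|\mu^{i,t}-\mu^i\|\le C$ for fixed vectors $\mu^i$. Then*
$$t\max_{q\in\mathcal P_K}u\Big(\sum_iq_i\mu^i\Big)-t\,u(A_t/t)\le19H+C .$$

Stochastic instances correspond to $C=0$. Taking $V=\mathcal P_D$, the algorithm reaches any prescribed point $z$ of the convexified front and remains robust. We show next that a robust algorithm cannot stay below that front.

## 5 Lower Bounds on Pareto Regret

### 5.1 Lower Bounds for Every Algorithm

**Theorem 5.1.** *Let $m=\min\{K,D\}$. The following hold for every $T$ and every algorithm, which may know the horizon $2T$.*

*(a) After any history of $T$ rounds, an adaptive adversary can ensure $R'_{2T}\ge S_T-m$. Hence, in every environment,*
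$$\mathbb E[S_T]_+\le\rho^{\rm ad}(2T)+m .$$

*(b) Every environment for the first $T$ rounds can be followed by a fixed table for which $\bar R'_{2T}\ge\bar S_T-m$.*

*(c) In every oblivious or stochastic environment,*
$$\mathbb E[S_T]_+\le(m+1)\big(1+3K\,\rho^{\rm ob}(2T)^{1/m}\,T^{1-1/m}\big).$$

Thus $R'_T$ and $[S_T]_+$ can differ linearly on a single play, but no algorithm controls the first at time $2T$ without controlling the second at time $T$. Theorem 5.6 shows that the exponent in (c) cannot be improved in general.

### 5.2 Lower Bounds for General Preferences

**Theorem 5.2.** *Let $K\ge2$, let $X$ be arbitrary, and let $\psi$ be a comparison function on $X$.*

*(a) If $W_\psi$ is empty, there is $c>0$ such that, for all large $T$, every algorithm has $\mathbb ER^\psi_T\ge cT$ on some fixed table. The algorithm may know $T$.*

*(b) If $W_\psi$ is nonempty, then for every algorithm that does not know the horizon,*
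$$\sup\mathbb E R^\psi_T=o(T)\quad\Longleftrightarrow\quad\sup\mathbb E[S^\psi_T]_+=o(T).$$
*The suprema may both be over oblivious adversaries or both over adaptive adversaries. Bandit algorithms with these properties exist.*

The proof shows that the adversary can convexify twice. It can replace the arms by their mixtures, and the improving directions by their sums. A player that survives must keep the two resulting convex sets essentially disjoint, and a separating hyperplane supplies the weight.

For example, Pareto regret guarantees that the player matches each arm on at least one objective. Part (a) shows that "one" cannot be replaced by "two" for any $D\ge2$. Indeed, if $\psi$ is the second smallest coordinate of $y-x$, any single coordinate of an improving direction is unconstrained, so $W_\psi$ is empty.

**Corollary 5.3.** *A continuous utility $u$ on $X$ admits an algorithm with*
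$$\sup\mathbb E\big[\max_iu(G^i_T/T)-u(A_T/T)\big]_+\to0$$
*if and only if $u(x)=f(\langle w,x\rangle)$ for some $w$ and some nondecreasing $f$. Likewise, if arms produce outcomes in a finite set, a continuous criterion of the empirical distribution is learnable if and only if it is a nondecreasing function of an expected utility.*

When $W_\psi$ is empty, one might hope that another method has a far smaller linear term than Theorem 4.1. The possible gain is at most quadratic.

**Theorem 5.4.** *Let $\psi$ be a 1-Lipschitz comparison function and let $K\ge D+1$. Against every algorithm, an adaptive adversary can ensure*
$$R_T^\psi\ge\delta_\psi^2\,T/10-(D+2).$$
*For each $\delta\in(0,1/2)$ there are examples with $\delta_\psi=\delta$ whose minimax regret is at least $\delta T/2$, and others whose minimax regret is at most $2\delta^2T+o(T)$.*

### 5.3 Lower Bounds for Fair Algorithms

#### 5.3.1 Results on Non-convex Fronts

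**Corollary 5.5.** *In every stochastic instance,*
$$\sum_i\Gamma_i\,\mathbb EN_i(T)\le\mathbb E[S_T]_++\sqrt{2T\ln(2D(K+1))}.$$
*In particular, if $\mathbb EN_i(T)=\Omega(T)$ for an arm with $\Gamma_i>0$ in even one instance, then $\rho^{\rm ob}(2T)=\Omega(T)$.*

No algorithm can therefore combine even sampling of the Pareto set with sublinear adversarial Pareto regret. To find the exact trade-off, let $\nu^\circ$ be the instance in which arm $i\in\{1,\dots,D\}$ always pays the unit vector $e_i$ and arm $0$ always pays $\mathbf 1/(2D)$. All its arms are Pareto optimal, and $\Gamma_0=1/(2D)$.

**Theorem 5.6.** *Fix $D\ge2$ and $K=D+1$. Let $T$ be large and let $n$ be an integer with $\sqrt T\le n\le T/2$. Among bandit algorithms with $\mathbb EN_0(T)\ge n$ on $\nu^\circ$,*
$$\inf\rho^{\rm ad}(2T)=\Theta(n),\qquad\inf\rho^{\rm ob}(2T)=\Theta\Big(\sqrt T+\frac{n^D}{T^{D-1}}\Big).$$
*The constants depend only on $D$.*

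At the optimal regret $O(\sqrt T)$, the largest possible number of pulls of arm $0$ thus has order $\sqrt T$ against adaptive adversaries and $T^{1-1/(2D)}$ against oblivious ones.

#### 5.3.2 Results on Adversarial Attack

Algorithm 1 pays order $C$ in Pareto regret in order to stay fair under corruption $C$. This cost is necessary.

**Theorem 5.7.** *Let $D=2$ and $K=4$. Take any algorithm with $L:=\lceil40(\rho^{\rm ad}(2T)+2)\rceil\le T$. There is a stochastic instance in which some mixture pays $1/3$ per round on both objectives, and a fixed modification of its first $L$ rounds, under which $\min_d(A_T)_d\le L$ with probability at least $1/4$.*

## 6 Conclusion

Against unrestricted adversaries, no-regret learning with vector rewards is linear scalarization with a weight that may depend on the data. Table 1 summarizes the results.

| Question | Earlier work | This paper |
|---|---|---|
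| Pareto versus scalarized regret | one inequality | converse for every algorithm |
| Learnable preferences | individual impossibility results | characterization of preferences and algorithms |
| Non-convex part of the front | stochastic algorithms only | price $n$ or $\sqrt T+n^D/T^{D-1}$ on $\nu^\circ$ |
| Stochastic fairness with adversarial Pareto regret | treated separately | one algorithm, with optimal order of attack tolerance |

*Table 1: Comparisons.*

Several limitations remain. Theorem 5.2(b) gives no rates. Theorem 5.4 needs adaptivity and more than $D$ arms. Divisibility excludes guarantees such as competitive ratios. Finally, all arms share one reward set, and some such assumption is needed in view of the load balancing results of Even-Dar et al. (2009). A characterization for arms with different reward sets is open.

## Appendix

Balls are closed and taken in the supremum norm. Fix a ball $B(o,\theta)\subseteq X$ with $1/\theta$ an integer. For the cube, $o=\mathbf 1/2$ and $\theta=1/2$. Let $\omega(\epsilon)$ be the largest change in $\psi$ when each argument moves by at most $\epsilon$. It is bounded and tends to $0$ with $\epsilon$.

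### A.1 Proofs of the results in Section 4

**Lemma A.1.** *If $\|w\|_1=1$, then $\psi(y,x)\le\delta(w)+\omega\big([\langle w,y-x\rangle]_+/(2\theta)\big)$.*

*Proof.* We may assume $\epsilon=\langle w,y-x\rangle>0$. There are $y^*,x^*\in B(o,\theta)$ with $\langle w,y^*-x^*\rangle=-2\theta$. Put $\lambda=\epsilon/(\epsilon+2\theta)$ and $(y',x')=(1-\lambda)(y,x)+\lambda(y^*,x^*)$. Then $\langle w,y'-x'\rangle=0$, so $\psi(y',x')\le\delta(w)$. Each argument has moved by at most $\lambda\le\epsilon/(2\theta)$. ∎

The lemma gives $|\delta(w)-\delta(w')|\le\omega(\|w-w'\|_1/(2\theta))$. Hence $\delta_\psi$ is attained and $W_\psi$ is compact.

#### Proof of Theorem 4.1

Here $\omega(\epsilon)\le2\epsilon$, so Lemma A.1 gives $R_T^\psi\le\delta_\psi T+2[R^w_T]_+$. The gains $\langle w,r\rangle$ lie in an interval of length one. Integrating (2) gives $\mathbb E[R_T^w]_+\le7\sqrt{KT\ln K}$. ∎

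#### Proof of Theorem 4.2

If $T<64K\Lambda$, then $H>T/8$ and both claims are trivial. Otherwise $\gamma:=2\beta K\le1/4$. Note that $\beta KT=\Lambda/\beta=H\ge1$. Let $g_s=\langle w_s,r^{a_s,s}\rangle$. We first record three estimates, valid during either run of steps 1–3.

*Weights.* Step 1 is follow-the-regularized-leader with the negative entropy, step size $\eta=\sqrt{\Lambda/T}$ and loss vectors of norm at most one. Its regret is at most $(\ln D)/\eta+\eta t$ (Shalev-Shwartz, 2012, Theorem 2.11). Hence
$$\sum_{s\le t}g_s\le t\,u(A_t/t)+t\langle\bar w_t,z\rangle+2H. \tag{3}$$

*Arms.* We follow the usual analysis of EXP3.P. The increments $\zeta_s(i)=Z_s(i)-Z_{s-1}(i)$ satisfy $0\le\zeta_s(i)\le2/p_s(i)\le1/\beta$, and
$$\sum_ip_s(i)\zeta_s(i)=g_s+3\beta K,\qquad\sum_ip_s(i)\zeta_s(i)^2\le2\sum_i\zeta_s(i).$$
The normalized exponential weights are at most $p_s(i)/(1-\gamma)$. Let $Z^*=\max_iZ_t(i)$. Applying $e^x\le1+x+x^2$, for $x\le1$, to the increments of $\ln\sum_ie^{\beta Z_s(i)}$ yields
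$$(1-\gamma)(\beta Z^*-\ln K)\le\beta\Big(\sum_{s\le t}g_s+3H\Big)+2\beta^2KZ^* .$$
So $(1-2\gamma)Z^*\le\sum_sg_s+4H$. Since $(1-2\gamma)^{-1}\le1+4\gamma\le2$ and $4\gamma T=8H$,
$$\max_iZ_t(i)\le\sum_{s\le t}g_s+16H. \tag{4}$$

*Concentration.* Fix $i$ and predictable weights $v_s\in\mathcal P_D$. Let $Y_s=\langle v_s,\hat r^{i,s}\rangle$, with conditional mean $\bar Y_s$. We may condition either on the earlier rounds, or on these together with the current rewards. In both cases the conditional second moment is at most $1/p_s(i)$, and $\beta|Y_s-\bar Y_s|\le1$. Therefore $\exp(\pm\beta\sum_{s\le t}(Y_s-\bar Y_s)-\beta^2B_t(i))$ is a supermartingale. By Ville's inequality, for either fixed sign, with probability at least $1-e^{-\Lambda}$,
$$\pm\sum_{s\le t}(Y_s-\bar Y_s)\le\beta B_t(i)+H\quad\text{for all }t. \tag{5}$$
Each part below uses (5) at most $K(D+1)$ times.

(a) Condition on the current rewards. By (5) for each arm and coordinate, $G^i_t\preceq\hat G_t^i$ throughout the first run. Thus $R_t^{\bar w_t}\le21H+2C$ whenever the test passes. Suppose that it first fails at $\tau$. For the weight $\bar w_{\tau-1}$, the earlier rounds contribute regret at most $21H+2C$, and round $\tau$ at most $1$. By (5) for each arm and by (4), any initial segment of the second run contributes at most $17H$.

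(b) Condition on the earlier rounds only. Using (5) with $v_s=w_s$, then (4), then (3), we get for every $i$
$$t\langle\bar w_t,\mu^i\rangle+2\beta B_t(i)\le Z_t(i)+H+C\le t\,u(A_t/t)+t\langle\bar w_t,z\rangle+19H+C. \tag{6}$$
By (5) for each coordinate, $\hat G^i_t\preceq t\mu^i+(2\beta B_t(i)+2H+C)\mathbf 1$. Also $u(x)\le\langle\bar w_t,x-z\rangle$ for all $x$, because $\bar w_t\in V$. Taking $x=A_t/t$ and using (6) shows that the test never fails. Taking $x=\sum_iq_i\mu^i$ and averaging (6) with weights $q_i$ gives the claim. ∎

### A.2 Proofs of the results in Section 5

**Lemma A.2 (quotas).** *Let $I$ be a set of $m$ arms, let $y_i\in X$ for $i\in I$, let $q$ be a distribution on $I$, and let $n,b\ge1$ be integers. There is a deterministic adaptive adversary for $n$ rounds such that, whatever the player does:*

*(i) some arm $j\in I$ pays $y_j$ in all $n$ rounds;*

*(ii) the player's total reward is within $mb$ of $n\sum_iq_iy_i$.*

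*The resulting table lies in a set of at most $m(\lceil n/b\rceil+1)^{m-1}$ tables that does not depend on $q$.*

*Proof.* Split the rounds into blocks of length $b$, the last possibly shorter. Each $i\in I$ starts live, with a counter $n_i=0$. At the start of each block, every arm with $n_i\ge nq_i$ ceases to be live. Some arm stays live, because $\sum_in_i<n$ at that moment. During the block, a live arm $i$ pays $y_i$ and its pulls are added to $n_i$. Every other arm pays $y_{i_0}$, where $i_0$ is the least live index, and its pulls are added to $n_{i_0}$.

An arm that is live in the last block satisfies (i). The player collects $\sum_in_iy_i$, where $\sum_in_i=n$ and $n_i\le nq_i+b$. Since $y_i\in[0,1]^D$, the error in each coordinate is at most $\sum_i[n_i-nq_i]_+\le mb$. Finally, the table is determined by a surviving arm and, for each other arm of $I$, the block in which it ceases to be live, if any. ∎

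**Lemma A.3.** *Suppose that a deterministic adaptive adversary always produces a table in a finite set $\mathcal T$. For any nonnegative function $Y$ of the play, $\mathbb EY\le\sum_{\tau\in\mathcal T}\mathbb E_\tau Y$, where $\mathbb E_\tau$ refers to the fixed table $\tau$.*

*Proof.* Fix the player's random seed. If the adaptive play produces $\tau$, then the play against the fixed table $\tau$ is identical. The inequality therefore holds for each seed. ∎

#### Proof of Theorem 5.1

Take a basic optimal solution $q$ of the linear program (1). Its support lies in a set $I$ of $m$ arms. In rounds $T+1,\dots,2T$, apply Lemma A.2 with
$$y_i=\mathbf 1-G^i_T/T.$$
The surviving arm has $G^j_{2T}=T\mathbf 1$. The player's total is within $mb$ of $A_T+T\mathbf 1-\sum_iq_iG_T^i$. Therefore
$$R'_{2T}\ge S_T-mb. \tag{7}$$
Part (a) is the case $b=1$.

For (b), define $q$ and $y_i$ from the expected totals, take $b=1$, and add to each counter the probability of the corresponding pull. These probabilities are determined inductively by the algorithm and the earlier rounds of the construction. The continuation is therefore a fixed table. The proofs of Lemma A.2 and (7) apply unchanged to expected totals.

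For (c), we may condition on the table of the first $T$ rounds. Put $\rho=\rho^{\rm ob}(2T)$, $x=3K\rho^{1/m}T^{1-1/m}$ and $b=\lfloor x\rfloor+1$. If $b>T$, the claim follows from $S_T\le T$. Otherwise the adversary in (7) produces at most $\binom Km m(3T/b)^{m-1}\le K^m(3T/b)^{m-1}$ tables. By Lemma A.3,
$$\mathbb E[S_T]_+\le mb+K^m(3T/b)^{m-1}\rho\le mb+x^m/b^{m-1}\le(m+1)b.\qquad∎$$

#### Proof of Theorem 5.2

Define the cone of improving directions
$$U=\{s(y-x):s>0,\ x,y\in\operatorname{int}X,\ \psi(y,x)>0\}.$$
It is open and nonempty by continuity. The elements of $\operatorname{conv}U$ are the finite nonempty sums of elements of $U$.

**Lemma A.4.** *Let $v_1,\dots,v_K\in\mathbb R^D$. If $W_\psi$ is empty, or if $\min_{w\in W_\psi}\max_i\langle w,v_i\rangle>0$, then $\operatorname{conv}\{v_i\}$ meets $\operatorname{conv}U$.*

*Proof.* Otherwise separate the two sets. Since $U$ is a cone, we obtain $w$ with $\|w\|_1=1$ and $\langle w,v_i\rangle\le0\le\langle w,u\rangle$ for all $i$ and all $u\in U$. It suffices to show that $w\in W_\psi$.

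Suppose that $\psi(y,x)>0$ and $\langle w,y-x\rangle\le0$. Move $(y,x)$ slightly toward an interior pair $(y^*,x^*)$ with $\langle w,y^*-x^*\rangle<0$. The result is an interior pair with $\psi>0$ whose difference has negative inner product with $w$. This contradicts $\langle w,u\rangle\ge0$ on $U$. ∎

**Lemma A.5.** *For every compact $F\subset U$ there is $\kappa>0$ with the following property. For all $v\in F$ and $0<\lambda\le\kappa$, some $x$ satisfies $B(x,\kappa)\subseteq X$, $x+\lambda v\in X$ and $\psi(x+\lambda v,x)\ge\kappa\lambda$.*

*Proof.* Let $v_0\in U$, and choose interior points $x_0$ and $x_0+sv_0$ with $s>0$ and $\psi(x_0+sv_0,x_0)>0$. There is $\epsilon>0$ such that, for $\|v-v_0\|<\epsilon$ and $s'\in[s,s+\epsilon]$, we have $\psi(x_0+s'v,x_0)\ge\epsilon$ and the $\epsilon$-balls around both points lie in $X$.

For $\lambda\le\epsilon$ take $n=\lceil s/\lambda\rceil$ and $s'=n\lambda$. Divisibility gives consecutive points $x$ and $x+\lambda v$ of the segment with
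$$\psi(x+\lambda v,x)\ge\epsilon/n\ge\epsilon\lambda/(s+\epsilon).$$
By convexity $B(x,\epsilon)\subseteq X$. Cover $F$ by finitely many such neighborhoods and take the smallest constant. ∎

**Lemma A.6 (forcing).** *Let $v_1,\dots,v_K\in[-1,1]^D$, and suppose that $\operatorname{conv}\{v_i\}$ meets $\operatorname{conv}U$. There are $\eta,c>0$ and positive integers $h,N$ such that the following holds for all large $T$ and all integers $T'\in[hT,2hT]$. From any history with $\|(G^i_T-A_T)/T-v_i\|\le\eta$ for all $i$, a deterministic adaptive adversary ensures $R^\psi_{T'}\ge cT'$. Its continuation lies in a set of at most $N$ tables that does not depend on the history.*

*Proof.* Write $\sum_iq_iv_i=u_1+\dots+u_k$ with $q\in\mathcal P_K$ and $u_l\in U$. Choose $\epsilon\in(0,1]$ with $B(u_l,\epsilon)\subset U$ for all $l$. Define
$$\eta=\frac{\epsilon}{K+k},\qquad a=\frac{\max_l\|u_l\|}{\theta},\qquad h_1=1+\frac1\theta,$$
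$$M_l=\frac{h_l+1}{\epsilon},\qquad h_{l+1}=h_l+a(M_l+1)+1 .$$
The set
$$F=B(u_k,\epsilon)\cup\bigcup_{l<k}M_l\,B(u_l,\epsilon)$$
is a compact subset of $U$. Let $Q_i=(G^i_t-A_t)/T$ at the current time $t$. The adversary acts in blocks of length $b=\lfloor\eta T\rfloor$. We first show that it can bring some $Q_i$ into $F$ by time $h_kT$.

*Stage 0: from a mixture to one arm.* Apply Lemma A.2 to all arms, with $y_i=o-\theta v_i$ and $n=T/\theta$. For the surviving arm $j$, the vector $Q_j$ changes by $\sum_iq_iv_i-v_j$, up to an error $K\eta$. Fix an arm $j'\ne j$. The following invariant now holds with $l=1$:
$$t\le h_lT,\qquad\|Q_j-(u_l+\dots+u_k)\|\le(K+l)\eta. \tag{8}$$

*Stage $l$, for $1\le l<k$: removing one summand.* Arm $j$ pays $o-u_l/a$ and all other arms pay $o$. A pull of $j$ leaves $Q_j$ unchanged and adds $u_l/(aT)$ to $Q_{j'}$. Any other pull leaves $Q_{j'}$ unchanged and subtracts $u_l/(aT)$ from $Q_j$.

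End the stage after the first block by which, within the stage, arm $j$ has at least $aM_lT$ pulls or the other arms have at least $aT$ pulls in total. The stage lasts at most $a(M_l+1)T+b$ rounds, so it ends by time $h_{l+1}T$.

- Suppose that arm $j$ has reached its threshold. At the start of the stage $\|Q_{j'}\|\le h_l$. So now $\|Q_{j'}-M_lu_l\|\le h_l+\eta\le M_l\epsilon$. Thus $Q_{j'}\in F$, and we go to the last stage.
- Otherwise $Q_j$ has changed by $-u_l$, up to an error $\eta$, and (8) holds with $l+1$.

If we reach (8) with $l=k$, then $Q_j\in B(u_k,\epsilon)\subseteq F$.

*Last stage: choosing the location.* We have $Q_i=v\in F$ for some arm $i$ at a time $t\le h_kT$. Take $\kappa$ from Lemma A.5, and put $h=\lceil h_k(1+1/\kappa)\rceil$ and $\lambda=T/T'$. Then $1/(2h)\le\lambda\le\kappa$. Let $x$ be the point given by that lemma, and put
$$y=x+\frac{tx-A_t}{T'-t}.$$
Since $\|y-x\|\le t/(T'-t)\le\kappa$, we have $y\in X$. If all arms paid $y$ until $T'$, the player's average would be $x$ and the average of arm $i$ would be $x+\lambda v$. The value of $\psi$ would then be at least $\kappa/(2h)$.

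Instead, all arms pay the point nearest to $y$ in a fixed finite $\xi$-net of $X$, where $\omega(\xi)\le\kappa/(4h)$. Both averages move by at most $\xi$. Hence $R^\psi_{T'}\ge cT'$ with $c=\kappa/(4h)$.

The number of blocks before the last stage is bounded independently of $T$. In each block, and in the last stage, the rewards are constant and come from a fixed finite list. The number of continuations is therefore bounded by a constant $N$. ∎

We now prove the theorem. For (a), Lemma A.4 shows that Lemma A.6 applies to $v_1=\dots=v_K=0$. Given a large horizon $T'$, let all arms pay $o$ for the first $T=\lfloor T'/h\rfloor$ rounds. By Lemmas A.6 and A.3, some fixed table has $\mathbb ER^\psi_{T'}\ge cT'/N$.

For (b), Lemma A.1 gives $R^\psi_T/T\le\omega([S^\psi_T]_+/(2\theta T))$. This proves the implication from right to left. EXP3.P for any $w\in W_\psi$, restarted on doubling epochs, satisfies the right-hand side.

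Suppose now that the right-hand side fails. Since $S^\psi_T\le T$, there is $\epsilon>0$ such that, for infinitely many $T$, some adversary achieves $\mathbb P(S_T^\psi\ge\epsilon T)\ge\epsilon$. The set
$$\Big\{(v_i)\in[-1,1]^{K\times D}:\min_{w\in W_\psi}\max_i\langle w,v_i\rangle\ge\epsilon\Big\}$$
is compact. By Lemma A.4, each of its points has a neighborhood as in Lemma A.6. Choose $n$ such neighborhoods that cover it. For infinitely many $T$, the same one contains $((G_T^i-A_T)/T)_i$ with probability at least $\epsilon/n$.

On that event continue as in Lemma A.6, and otherwise let all arms pay $o$. This adaptive adversary achieves $\mathbb ER^\psi_{hT}\ge(c\epsilon/n)\,hT$. If the first $T$ rounds were a fixed table, Lemma A.3 gives a fixed table that achieves a fraction $1/(N+1)$ of this bound. In both cases the left-hand side fails. ∎

#### Proof of Corollary 5.3

A constant $u$ is trivial. Otherwise apply Theorem 5.2 to $\psi(y,x)=u(y)-u(x)$. Here $w\in W_\psi$ means that $\langle w,y\rangle\le\langle w,x\rangle$ implies $u(y)\le u(x)$. This says exactly that $u$ is a nondecreasing function of $\langle w,\cdot\rangle$.

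For $D+1$ outcomes, identify them with the vertices of $X=\operatorname{conv}\{0,e_1,\dots,e_D\}$. An algorithm for outcomes can be run on an $X$-valued table by replacing each reward with an independent random vertex of the same mean. All averages change by $O(T^{-1/2})$ in expectation. By uniform continuity, learnability for outcomes is therefore equivalent to learnability on $X$. The affine functions on $X$ are the expected utilities. ∎

#### Proof of Theorem 5.4

Let $\delta=\delta_\psi>0$. We have $\delta\le1$, because $\psi(y,x)\le\psi(x,x)+\|y-x\|$. For every $w$, the compact set $\{y-x:\psi(y,x)\ge\delta\}$ contains a vector with $\langle w,y-x\rangle\le0$. Its convex hull therefore contains $0$. By Carathéodory's theorem, $0$ is a convex combination, with weights $q_j$, of the differences of $D+1$ such pairs.

Shrink these pairs toward $o$ by the factor $1-\delta/2$. They now lie in $[\delta/4,1-\delta/4]^D$ and have $\psi\ge\delta/2$. Their differences $v_j$ still satisfy $\sum_jq_jv_j=0$. Let $n=\lceil4/\delta\rceil\le5/\delta$. Divisibility gives $x_j\in[\delta/4,1-\delta/4]^D$ with
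$$\psi(x_j+v_j/n,\;x_j)\ge\delta/(2n)\ge\delta^2/10 .$$

Let $L=\lfloor2T/n\rfloor$. If $L=0$, the claimed bound is negative. Otherwise apply Lemma A.2 for $L$ rounds, with $y_j=o+v_j/2$ and $b=1$. The player collects $Lo$, up to an error $D+1$. The surviving arm $j$ collects $Lo+Lv_j/2$.

Afterwards let all arms pay $(Tx_j-Lo)/(T-L)$. This vector lies in the cube because $L/2\le\delta T/4$. At the end,
$$\|A_T/T-x_j\|\le(D+1)/T,\qquad\|G^j_T/T-x_j-v_j/n\|\le1/T .$$
The lower bound follows from the Lipschitz property.

For the first example take $D=1$ and $\psi=\delta|y-x|$. Arms that always pay $0$ and $1$ force regret $\delta T/2$.

For the second take $D=2$ and
$$\psi(y,x)=\max\big\{\min\{\delta(y_1-x_1),\ \delta-x_2\},\ \min\{\delta(x_1-y_1),\ x_2-1+\delta\}\big\}.$$
It is 1-Lipschitz, and divisible with $k=0$. We have $\psi\le\delta$, with equality at $(y,x)=((1,0),(0,0))$ and $((0,1),(1,1))$. These pairs have opposite differences, so $\delta_\psi=\delta$.

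Play arbitrarily for $t_0=\lceil2\delta T\rceil$ rounds. If $(A_{t_0})_2\ge\delta T$, the first minimum will be nonpositive at time $T$. Otherwise the second will be. Running EXP3.P with $w=-e_1$ or $w=e_1$, respectively, gives expected regret at most $\delta t_0+O(\sqrt{KT\ln K})$. ∎

#### Proof of Corollary 5.5

Let $Y$ be the largest absolute coordinate of the vectors $G^i_T-T\mu^i$ and $A_T-\sum_iN_i(T)\mu^i$. For every $w\in\mathcal P_D$,
$$R^w_T\ge\sum_iN_i(T)\max_j\langle w,\mu^j-\mu^i\rangle-2Y\ge\sum_i\Gamma_iN_i(T)-2Y. \tag{9}$$
These $D(K+1)$ coordinates are martingales whose increments have conditional range at most one. Hoeffding's lemma gives $\mathbb EY\le\sqrt{T\ln(2D(K+1))/2}$. This proves the inequality, and Theorem 5.1(c) gives the last claim. ∎

#### Proof of Theorem 5.6

All constants depend only on $D$. On $\nu^\circ$, inequality (9) gives $S_T\ge N_0(T)/(2D)$. Theorem 5.1(a) and (c) then give the lower bounds $\Omega(n)$ and $\Omega(n^D/T^{D-1})$. Tables with identical coordinates add the scalar minimax lower bound $\Omega(\sqrt T)$ of Auer et al. (2002).

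Below, EXP3.P always uses $w=\mathbf 1/D$ and fresh randomness. Pulling arm $0$ for $n$ rounds and then running EXP3.P gives $\rho^{\rm ad}(2T)=O(n)$.

Against oblivious adversaries, the player first randomizes its total reward so that no table can aim at it. Draw $z$ uniformly from $\mathcal P_D$ and let $L=\lfloor T/2\rfloor$.

1. Each of the first $L$ rounds is independently an *inspection* with probability $T^{-1/2}$. An inspection pulls a uniformly random arm. Any other round pulls $i\in\{1,\dots,D\}$ with probability $z_i$.
2. If a reward observed in these rounds differs from $\nu^\circ$, abort and run EXP3.P until $2T$.
3. If there is no abort, pull arm $0$ for $n$ rounds and then run EXP3.P until $2T$.

On $\nu^\circ$ this gives $N_0(T)\ge n$.

Fix any table, and draw all choices of step 1 in advance. Call a round $t\le L$ *irregular* if some arm's reward differs from $\nu^\circ$. Let $I$ be the number of inspections. Let $J$ count the irregular rounds up to and including the first in which an inspection meets a deviating arm, or all irregular rounds if there is no such inspection.

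Both $I$ and $J$ are functions of the inspection draws. The variable $I$ is binomial with mean at most $\sqrt T$, and $J$ is dominated by a geometric variable with mean $K\sqrt T$. A regular round without inspection pulls an arm that is best for $w$. So step 1 contributes at most $I+J$ to $R^w_{2T}$. By (2), the plays that abort contribute $O(\sqrt T)$ to $\mathbb ER'_{2T}$.

Run step 3 hypothetically on the table, whether or not it is reached. Let $Q$ be the positive part of the regret of its EXP3.P run. Let $\mathcal F$ be generated by the inspection draws and the randomness of step 3. Then $Y=I+J+n+Q$ is $\mathcal F$-measurable. By (2) and $n\ge\sqrt T$, we have $\mathbb EY^D=O(n^D)$.

Let $N\in\mathbb Z^D$ count the pulls of step 1 that are not inspections. Since $z$ is uniform, the Dirichlet integral shows that, given $\mathcal F$, the vector $N$ is uniform on the $\binom{L-I+D-1}{D-1}$ nonnegative integer vectors with sum $L-I$.

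If there is no abort, then $G^i_{2T}-A_{2T}=V_i-N$ for $\mathcal F$-measurable vectors $V_i$, and $R^w_{2T}\le Y$. In that case $R'_{2T}\le Y$. Moreover, $R'_{2T}>0$ requires all coordinates of some $V_i-N$ to lie in $(0,DY]$. Since $D-1$ coordinates determine $N$, at most $K(DY+1)^{D-1}$ values of $N$ qualify. The plays without abort therefore contribute at most
$$\frac{K\,(D-1)!\;\mathbb E\big[Y(DY+1)^{D-1}\big]}{(L/2)^{D-1}}+2T\,\mathbb P(I>L/2)=O\Big(\frac{n^D}{T^{D-1}}+\sqrt T\Big).$$
Here $\mathbb P(I>L/2)\le2T^{-1/2}$ by Markov's inequality. ∎

#### Proof of Theorem 5.7

Index the arms by $(i,j)\in\{1,2\}^2$. In the first $L$ rounds, arm $(i,j)$ pays $e_i$. Let $E$ be the event that at least $L/2$ of these pulls have $i=1$. Exchanging the roles of the objectives if necessary, we may assume $\mathbb P(E)\ge1/2$.

In the underlying instance, arm $(i,1)$ pays $(1,0)$ and arm $(i,2)$ pays $(0,1/2)$. Mixing them in proportions $1/3$ and $2/3$ pays $(1/3,1/3)$. Let $N$ count the pulls with $j=2$ in rounds $L+1,\dots,T$.

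For every $w\in\mathcal P_2$, one arm is best in both periods. Hence, on $E$,
$$R_T^w\ge\tfrac L2\,[w_2-w_1]_++N\,[w_1-w_2/2]_+\ge\tfrac1{10}\min\{L,N\}.$$
The last step distinguishes $w_1\le2/5$ from $w_1>2/5$. By Theorem 5.1(a) and Markov's inequality, $\mathbb P(S_T\ge L/10)\le1/4$. So with probability at least $1/4$, the event $E$ holds and $N<L$. The second objective then receives at most $L/2+N/2\le L$. ∎
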